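# The price of discontinuous loss in Markov-universal prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We describe the prediction spaces on which Markov-universal prediction is possible for every bounded convex loss function, with no continuity assumed. On convex bodies in Hilbert space, dropping continuity raises the worst-case minimax regret from order $N^{1/2}$ to order $N^{2/3}$, and the worst case occurs arbitrarily close to the ball. On the ball itself the minimax regret is exactly $N/(1+\sqrt N)$. In dimension $d$ it is $O(\sqrt{dN})$, with no logarithmic factor.

## 1 Introduction

Our subject is competitive prediction of individual sequences [4]. Vovk [14] showed that a single strategy can compete with all Markov strategies that act on finite approximations to the signals. He removed the continuity requirement from the benchmark strategies but kept it for the loss function. His Theorem 1 assumes that the loss is bounded, convex, and uniformly continuous in the prediction, uniformly in the observation. He also asked for an explicit expression for the time $N_{D,m}$ after which his guarantee holds. We find exactly when the continuity assumption can be deleted. For convex bodies in uniformly convex spaces, we also find the worst-case order of $N_{D,m}$ for every modulus of continuity.

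Lipschitz losses are well understood. In Hilbert space the regret over $N$ rounds is $O(G\sqrt N)$, where $G$ is the Lipschitz constant [15], and the minimax value is known [1]; for Banach spaces see [13]. Less is known about losses that are only bounded and convex. Flaxman, Kalai, and McMahan [7] observed that they become Lipschitz on a slightly shrunken convex body, which together with [15] gives regret $O(N^{3/4})$. In dimension $d$, continuous exponential weights give $O(\sqrt{dN\ln N})$ ([3], Chapter 3), and the same logarithm arises in regularization by self-concordant barriers [2]. Feldman [6] showed that for such losses empirical risk minimization can fail already in the plane. To our knowledge, the exponent $2/3$, the exact value for the ball, and the removal of the logarithm are new.

The upper bounds rest on one observation. A bounded convex function can be steep only by rising towards a nearby part of the boundary. On a round with a steep loss, the centre of the body therefore has a much smaller linearized loss than Predictor, and if Predictor competes with the centre, such rounds must be rare. The lower bound shows that rare steep losses can nevertheless dominate the regret.

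Section 2 states Theorems 1–3, and Sections 3–5 prove them in turn.

## 2 Main results

We use the setting of [14]. On round $n=1,2,\dots$ Reality reveals a signal $x_n\in\mathbf X$, Predictor chooses $\gamma_n\in\Gamma$, and Reality reveals $y_n\in\mathbf Y$. Predictor loses $\lambda(\gamma_n,y_n)$. Throughout, $\Gamma$ is a non-empty closed convex subset of a separable Banach space $E$ with closed unit ball $B$. A *loss function* will always be convex in $\gamma$ and normalized to take values in $[0,1]$. We write $f_n:=\lambda(\cdot,y_n)$. A *convex body* is a bounded closed convex set with non-empty interior.

Fix an *approximation structure*, that is, idempotent maps $\phi_m:\mathbf X\to\mathbf X$ with $|\phi_m(\mathbf X)|=2^m$, $m=1,2,\dots$. A strategy is *Markov-universal* if for every $D:\mathbf X\to\Gamma$ and every $m$ there is a positive integer $N_{D,m}$ such that

$$
\sum_{n=1}^N f_n(\gamma_n)\le\sum_{n=1}^N f_n\bigl(D(\phi_m(x_n))\bigr)+2^{-m}N \tag{1}
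$$

for all $N\ge N_{D,m}$ and all moves of Reality. We take $N_{D,m}$ to be as small as possible and put $N_m:=\sup_D N_{D,m}$.

### When continuity can be dropped

**Theorem 1.** *The following conditions on $\Gamma$ are equivalent.*

1. *Every loss function has a Markov-universal strategy.*
2. *Every loss function for which $\mathbf Y$ is countable and each $\lambda(\cdot,y)$ is Lipschitz has a Markov-universal strategy.*
3. *Some countable set $S\subseteq\Gamma$ meets $(1-\epsilon)u+\epsilon\Gamma$ for all $u\in\Gamma$ and $\epsilon\in(0,1)$.*

*If $\Gamma$ is bounded, they are also equivalent to:*

4. *$\Gamma$ is a one-to-one affine image of a convex body in a separable Banach space.*

Continuity is thus superfluous on convex bodies. It is needed on the compact Hilbert cube $\prod_i[-2^{-i},2^{-i}]\subseteq\ell_2$, because the sets $\frac23u+\frac13\Gamma$ at its uncountably many vertices $u$ are disjoint.

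It is also needed on the probability simplex in $\ell_1$. Given points $s_1,s_2,\dots$ of the simplex, choose distinct coordinates $i_k$ with $s_k(i_k)<2^{-k-1}$, and let $u$ put mass $2^{-k}$ on $i_k$. Then no $s_k$ lies in $\frac12u+\frac12\Gamma$.

### The price of dropping continuity

A *modulus* is a concave non-decreasing function $\omega:[0,\infty)\to[0,1]$ with $\omega(1)=1$. In the *game $(\Gamma,\omega)$*, Reality may choose as $f_n$ any convex $f:\Gamma\to[0,1]$ such that

$$
|f(\gamma)-f(\gamma')|\le\omega(\|\gamma-\gamma'\|)\qquad\text{for all }\gamma,\gamma'\in\Gamma .
$$

The modulus $\omega\equiv1$ imposes no continuity. The *regret* to $u\in\Gamma$ is $\sum_{n=1}^N(f_n(\gamma_n)-f_n(u))$. Let $V_N(\Gamma,\omega)$ be the minimax regret, that is, the infimum over Predictor's strategies of the supremum of the regret over $u$ and $f_1,\dots,f_N$. Signals play no role in this definition.

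We consider norms that satisfy, for some $q\ge2$ and $\kappa>0$,

$$
\Bigl\|\frac{u+v}2\Bigr\|^q\le\frac{\|u\|^q+\|v\|^q}2-\kappa\|u-v\|^q,\qquad u,v\in E. \tag{2}
$$

This holds in $\ell_q$ with $\kappa=2^{-q}$ [5], and every superreflexive space has an equivalent norm of this kind [12].

Our example is a slightly truncated ball in $\ell_q$, with coordinates numbered from $0$. For $a\in(0,1/2)$ put

$$
\Gamma_a:=\bigl\{\gamma\in\ell_q:\ \|\gamma\|\le1,\ \ |\gamma(0)|+a|\gamma(i)|\le1-a\ \text{ for all }i\ge1\bigr\}.
$$

This is a symmetric convex body. Since $(1+a)(1-2a)\le1-a$, it satisfies $(1-2a)B\subseteq\Gamma_a\subseteq B$.

The function $\omega(\delta)/\delta^{q+1}$ decreases continuously from $\infty$ to $1$ on $(0,1]$. Let $\delta_N$ be the point where it equals $N$.

**Theorem 2.** *Let $\omega$ be any modulus.*

*(a) If the norm satisfies (2) and $rB\subseteq\Gamma\subseteq B$ with $r\in(0,1]$, then $V_N(\Gamma,\omega)\le CN\delta_N$, and the game $(\Gamma,\omega)$ has a Markov-universal strategy with*

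$$
N_m\le C\,\omega(2^{-m})\,2^{(q+2)m}.
$$

*(b) We have $V_N(\Gamma_a,\omega)\ge cN\delta_N$, and every Markov-universal strategy in the game $(\Gamma_a,\omega)$ has*

$$
N_m\ge c\,\omega(2^{-m})\,2^{(q+2)m}.
$$

*Here $C$ depends only on $q,\kappa,r$, and $c>0$ only on $q,a$.*

For convex bodies in Hilbert space the worst-case orders are therefore as follows.

| Losses with values in $[0,1]$ | $\omega(t)$ | $V_N$ | $N_m$ |
|---|---|---|---|
| $G$-Lipschitz, $G\ge1$ | $\min(1,Gt)$ | $\min(\sqrt{GN},N^{2/3})$ | $\min(G\,8^m,16^m)$ |
| $\alpha$-Hölder | $\min(1,t^\alpha)$ | $N^{(2-\alpha)/(3-\alpha)}$ | $2^{(4-\alpha)m}$ |
| all convex | $1$ | $N^{2/3}$ | $16^m$ |

The first line shows that boundedness improves the usual $G\sqrt N$ to $\sqrt{GN}$. The lower bound on $V_N$ is proved with independent identically distributed losses, so it does not depend on Reality adapting to Predictor.

### Cases where the price is small

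**Theorem 3.** *Let $\omega\equiv1$.*

*(a) For the unit ball $B$ of an infinite-dimensional Hilbert space,*

$$
V_N(B,1)=\frac N{1+\sqrt N},
$$

*and the best attainable $N_m$ has order $8^m$.*

*(b) For the unit ball of any norm satisfying (2), $N_m=O(m2^{(q+1)m})$ is attainable.*

*(c) For a compact convex set $\Gamma$ of dimension $d\ge1$, we have $V_N(\Gamma,1)\le37\sqrt{dN}$, and $N_m=O(d\,8^m)$ is attainable. For the cube these bounds are optimal up to absolute constants when $N\ge d$ and $m\ge3$.*

For losses with a fixed Lipschitz constant, the order of the minimax regret on the unit ball is unchanged by passing to an equivalent norm. Theorems 2(b) and 3(a) show that without continuity an arbitrarily small change of the Hilbert norm moves the exponent from $1/2$ to $2/3$.

## 3 Proof of Theorem 1

As in [14], we merge countably many strategies by Kalnishkan and Vyugin's Weak Aggregating Algorithm.

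**Lemma 1.** *Given strategies with predictions $\gamma_n^{(k)}\in\Gamma$, $k=1,2,\dots$, there is a strategy such that, for all $k$ and $N$,*

$$
\sum_{n=1}^Nf_n(\gamma_n)\le\sum_{n=1}^Nf_n(\gamma_n^{(k)})+(k+4)\sqrt N .
$$

**Proof.** We use the following guarantee ([8], Lemma 5, in the form of [14], Lemma 2). For any $l_n^{(j)}\in[0,1]$, the probability weights $p_n^{(j)}\propto2^{-j}\exp\bigl(-n^{-1/2}\sum_{t<n}l_t^{(j)}\bigr)$ satisfy

$$
\sum_{n=1}^N\sum_jp_n^{(j)}l_n^{(j)}\le\sum_{n=1}^Nl_n^{(k)}+(e+k\ln2)\sqrt N .
$$

Take $l_n^{(j)}:=f_n(\gamma_n^{(j)})$. On round $n$, move a tail of the weights with total mass at most $2^{-n}$ to the first strategy, and predict with the resulting finite convex combination. By convexity, $f_n(\gamma_n)\le\sum_jp_n^{(j)}l_n^{(j)}+2^{-n}$. Summing over $n$ gives the claim. ∎

**3 implies 1.** Apply Lemma 1 to the countably many rules $D'\circ\phi_m$, where $m\ge1$ and $D':\phi_m(\mathbf X)\to S$. Given $D$ and $m$, put $\epsilon:=2^{-m-1}$ and choose $D'(x)\in S\cap((1-\epsilon)D(x)+\epsilon\Gamma)$. Convexity gives $f_n(D'(x))\le f_n(D(x))+\epsilon$. If $k$ is the index of $D'\circ\phi_m$, then (1) holds as soon as $(k+4)\sqrt N\le\epsilon N$.

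Clearly 1 implies 2.

**2 implies 3.** Suppose that $\gamma,u\in\Gamma$ and $\gamma\notin(1-\epsilon)u+\epsilon\Gamma$. This set is closed and convex, so some $\theta\in E^*$ satisfies

$$
\theta(\gamma)>(1-\epsilon)\theta(u)+\epsilon\sup_\Gamma\theta .
$$

The affine function $s:=\sup_\Gamma\theta-\theta$ is non-negative on $\Gamma$, and $s(\gamma)<(1-\epsilon)s(u)$. Hence $f:=(1-s/s(u))^+$ is convex and Lipschitz, maps $\Gamma$ to $[0,1]$, and satisfies $f(\gamma)-f(u)>\epsilon$.

For fixed $f$ and $\epsilon$, the last inequality defines an open subset of the separable metric space $\Gamma\times\Gamma$. By the Lindelöf property there is a countable family $\mathbf Y$ of such functions such that, for all rational $\epsilon\in(0,1)$ and all $\gamma,u\in\Gamma$,

$$
\gamma\notin(1-\epsilon)u+\epsilon\Gamma\quad\Longrightarrow\quad f(\gamma)-f(u)>\epsilon\ \text{ for some }f\in\mathbf Y. \tag{3}
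$$

Include the zero function in $\mathbf Y$, and take a Markov-universal strategy for $\lambda(\gamma,f):=f(\gamma)$. Fix a signal $x$. Let $S$ be the set of all predictions the strategy can make when every signal is $x$. There are only countably many such histories, so $S$ is countable.

Suppose $S$ misses some set $(1-\epsilon)u+\epsilon\Gamma$. These sets increase with $\epsilon$, so we may take $\epsilon$ rational. By (3), Reality can make $f_n(\gamma_n)-f_n(u)>\epsilon$ on every round. This contradicts (1) for $D\equiv u$ and $2^{-m}<\epsilon$.

**4 implies 3.** Condition 3 is preserved by affine bijections. In a convex body every set $(1-\epsilon)u+\epsilon\Gamma$ has non-empty interior, so any countable dense subset serves as $S$.

**3 implies 4 for bounded $\Gamma$.** List $S$ as $s_1,s_2,\dots$, with repetitions if necessary. Translate $\Gamma$ so that its point $\sum_k2^{-k}s_k$ is $0$. Now $\Gamma$ contains every countable combination of its points with non-negative coefficients summing to at most $1$.

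For each $u\in\Gamma$ there is $t\in(0,1]$ with $-tu\in\Gamma$. Indeed, $s_k=(u+v)/2$ for some $k$ and some $v\in\Gamma$, and so

$$
-2^{-k-1}u=2^{-k-1}v+\sum_{j\ne k}2^{-j}s_j\in\Gamma .
$$

One $t$ works for all $u$. Otherwise, choose $u_k\in\Gamma$ with $-4^{-k}u_k\notin\Gamma$, and take the $t$ belonging to $u:=\sum_k2^{-k}u_k$. Then

$$
-t2^{-k-1}u_k=\tfrac12(-tu)+\tfrac t2\sum_{j\ne k}2^{-j}u_j\in\Gamma ,
$$

which is impossible for large $k$.

Thus $U:=\Gamma\cap(-\Gamma)$ satisfies $t\Gamma\subseteq U\subseteq\Gamma$. Since $U$ is closed, bounded, convex, and symmetric, it is the unit ball of a Banach space $E_0$ continuously embedded in $E$. The set $\Gamma$ is a convex body in $E_0$. Every point of $(1-\epsilon)u+\epsilon\Gamma$ is within $2\epsilon/t$ of $u$ in the norm of $E_0$. So $S$ is dense in $\Gamma$ for this norm, and $E_0$ is separable. ∎

## 4 Proof of Theorem 2

We first relate $N_m$ to the regret to constant predictions.

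**Lemma 2.** *Consider the game $(\Gamma,\omega)$.*

*(i) Suppose that for every $\delta\in(0,1/2]$ some strategy has regret at most $Q(\delta)+5\delta N$ for all $N\ge0$ and $u\in\Gamma$. Then some Markov-universal strategy has*

$$
N_m\le\Bigl\lceil\max\bigl\{4^{m+1}Q(2^{-m-4}),\ 4^{m+2}(m+4)^2\bigr\}\Bigr\rceil .
$$

*(ii) If $V_n(\Gamma,\omega)>2^{-m}n$, every Markov-universal strategy has $N_m>2^mn$.*

**Proof.** (i) The $m$th strategy runs a separate copy of the given strategy, with $\delta=2^{-m-4}$, for each value of $\phi_m(x_n)$. Merge these strategies by Lemma 1. The resulting loss exceeds that of $D\circ\phi_m$ by at most

$$
2^mQ(2^{-m-4})+\tfrac5{16}2^{-m}N+(m+4)\sqrt N .
$$

When $N$ is at least the stated bound, the first and last terms are each at most $2^{-m}N/4$.

(ii) Reality presents each $x\in\phi_m(\mathbf X)$ for $n$ consecutive rounds; note that $\phi_m(x)=x$. During these rounds she forces regret greater than $2^{-m}n$ to some point, which we call $D(x)$. Then (1) fails at $N=2^mn$. ∎

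### The upper bound

Let $\Gamma$ be a convex body in a reflexive space, with $0$ in its interior, and let $\delta\in(0,1/2]$. (Spaces satisfying (2) are uniformly convex, hence reflexive.) Following [7], we predict in $(1-\delta)\Gamma$.

A bounded convex function is continuous at interior points of its domain, so $f_n$ has a subgradient $\theta_n\in E^*$ at $\gamma_n$. For all $u\in\Gamma$ we have $\theta_n(u-\gamma_n)\le f_n(u)-f_n(\gamma_n)\le1$. Therefore

$$
0\le\sup_\Gamma\theta_n\le H_n:=1+\theta_n(\gamma_n). \tag{4}
$$

This is the observation from the introduction: the size of $\theta_n$ is controlled by Predictor's linearized regret to $0$.

We use the standard method of following the regularized leader. Given a continuous convex function $\psi:(1-\delta)\Gamma\to[0,A]$, put $\Phi_n:=\psi+\theta_1+\dots+\theta_n$, and let $\gamma_n$ minimize $\Phi_{n-1}$ over $(1-\delta)\Gamma$. A minimizer exists by weak compactness.

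**Lemma 3.** *Suppose that for all $n$ and all $v\in(1-\delta)\Gamma$,*

$$
\theta_n(\gamma_n-v)-\bigl(\Phi_{n-1}(v)-\Phi_{n-1}(\gamma_n)\bigr)\le\delta(1+H_n). \tag{5}
$$

*Then the regret to every $u\in\Gamma$ is at most $2A+5\delta N$ for all $N$.*

**Proof.** With $v=\gamma_{n+1}$, (5) reads

$$
\theta_n(\gamma_n)\le\min\Phi_n-\min\Phi_{n-1}+\delta\bigl(2+\theta_n(\gamma_n)\bigr).
$$

Put $T:=\sum_{n=1}^N\theta_n(\gamma_n)$. Summing over $n$ gives, for every $v\in(1-\delta)\Gamma$,

$$
T-\sum_{n=1}^N\theta_n(v)\le A+2\delta N+\delta T. \tag{6}
$$

The choice $v=0$ gives $(1-\delta)T\le A+2\delta N$. Since $\delta\le1/2$, it follows that $\delta T\le A+2\delta N$. So the left-hand side of (6), which bounds the regret to $v$, is at most $2A+4\delta N$. It remains to take $v=(1-\delta)u$ and use $f_n(v)\le f_n(u)+\delta$. ∎

**Lemma 4.** *Assume (2) and $rB\subseteq\Gamma\subseteq B$. Let $\psi(v)=h(\|v\|^q)$, where $h$ is convex, increasing, and differentiable on $[0,1)$, with $h(0)=0$. Then (5) holds on every round on which*

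$$
\|\theta_n\|\le2\kappa(r\delta)^{q-1}h'(\|\gamma_n\|^q). \tag{7}
$$

**Proof.** Put $g:=\|\cdot\|^q$ and $t:=\|v-\gamma_n\|$. Let $g'$ be the one-sided derivative of $g$ at $\gamma_n$ in the direction $v-\gamma_n$. Convexity gives $g((\gamma_n+v)/2)\ge g(\gamma_n)+g'/2$, and so (2) implies

$$
g(v)-g(\gamma_n)\ge g'+2\kappa t^q .
$$

Since $\gamma_n$ minimizes $\Phi_{n-1}$,

$$
h'(g(\gamma_n))\,g'+\sum_{j<n}\theta_j(v-\gamma_n)\ge0 .
$$

These two inequalities and the convexity of $h$ give

$$
\Phi_{n-1}(v)-\Phi_{n-1}(\gamma_n)\ge2\kappa h'(g(\gamma_n))\,t^q .
$$

By (7), the left-hand side of (5) is therefore at most

$$
\|\theta_n\|\,t\,\Bigl(1-\bigl(t/(r\delta)\bigr)^{q-1}\Bigr)\le r\delta\|\theta_n\|\le\delta H_n .
$$

The last step uses $rB\subseteq\Gamma$ and (4). ∎

We can now prove part (a). We have $\gamma_n+r\delta B\subseteq(1-\delta)\Gamma+\delta\Gamma=\Gamma$, so the subgradient inequality gives $r\delta\|\theta_n\|\le\omega(r\delta)\le\omega(\delta)$. Hence (7) holds for $h(t):=At$ with $A:=\omega(\delta)/(2\kappa(r\delta)^q)$. By Lemma 3 the regret is at most

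$$
\frac{\omega(\delta)}{\kappa(r\delta)^q}+5\delta N \tag{8}
$$

for all $N$.

The choice $\delta=\delta_N/2$ gives $V_N\le\bigl(2^q/(\kappa r^q)+5/2\bigr)N\delta_N$. The bound on $N_m$ follows from (8) and Lemma 2(i). The second term in that lemma is absorbed because $\omega(2^{-m})\ge2^{-m}$, so that $\omega(2^{-m})2^{(q+2)m}\ge8^m$.

### The lower bound

At depth $\delta$ below its top point, $\Gamma_a$ contains a cube whose side has order $\delta$ and whose dimension has order $\delta^{-q}$. Reality hides the best prediction at a vertex of this cube. A frequent gentle loss pushes Predictor towards the top. A rare steep loss punishes him near the top unless he knows one particular coordinate of the vertex.

**Lemma 5.** *If $0<\delta\le a^2$ and $N\le\frac14a^{2q}\omega(\delta)\delta^{-q-1}$, then $V_N(\Gamma_a,\omega)\ge\delta N/32$.*

**Proof.** Define the depth $s(\gamma):=1-a-\gamma(0)$. On $\Gamma_a$ we have $a|\gamma(i)|\le s(\gamma)\le2$ for all $i\ge1$. Hence the convex functions

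$$
g(\gamma):=\frac{s(\gamma)}8,\qquad
g_{i,\sigma}(\gamma):=\omega(\delta)\Bigl(1-\frac{s(\gamma)+\sigma a\gamma(i)}{2\delta}\Bigr)^+\quad(i\ge1,\ \sigma=\pm1)
$$

take values in $[0,1]$ and $[0,\omega(\delta)]$, respectively. Between points at distance $t$ they change by at most $\min(1,t)$ and $\omega(\delta)\min(1,t/\delta)$, respectively. Both quantities are at most $\omega(t)$, because $\omega$ is concave, non-negative, and non-decreasing. So all these functions are legal moves.

Put

$$
k:=\lfloor(a^2/\delta)^q\rfloor\ge\tfrac12(a^2/\delta)^q,\qquad p:=\frac\delta{2\omega(\delta)}\le\frac12 .
$$

The assumption on $N$ gives $Np\le k/4$.

Reality draws independent fair signs $\sigma_1,\dots,\sigma_k$ once. On each round, independently, she plays $g$ with probability $1-p$. Otherwise she draws $i$ uniformly from $\{1,\dots,k\}$ and plays $g_{i,\sigma_i}$.

Define $u$ by $u(0):=1-a-\delta>0$, $u(i):=\sigma_i\delta/a$ for $1\le i\le k$, and $u(i):=0$ for $i>k$. Then $|u(0)|+a|u(i)|\le1-a$ for all $i\ge1$, and $\|u\|\le1-a+k^{1/q}\delta/a\le1$. So $u\in\Gamma_a$. Since $s(u)=\delta$ and $g_{i,\sigma_i}(u)=0$, the expected loss of $u$ is $(1-p)\delta/8$ per round.

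Now condition on the first $n-1$ rounds. Write $s:=s(\gamma_n)$, and let $\rho_n$ be the fraction of indices not yet drawn. Their signs are still fair, and by convexity

$$
\tfrac12\bigl(g_{i,1}(\gamma_n)+g_{i,-1}(\gamma_n)\bigr)\ge\omega(\delta)\Bigl(1-\frac s{2\delta}\Bigr)^+ .
$$

Predictor's conditional expected loss is therefore at least

$$
\frac{1-p}8\,s+\frac{\rho_n}4(2\delta-s)^+
\ \ge\ \frac{(1-p)\rho_n}8\bigl(s+(2\delta-s)^+\bigr)
\ \ge\ \frac{(1-p)\rho_n\delta}4 .
$$

We have $\mathbb E\rho_n\ge1-Np/k\ge3/4$. So on each round the expected regret to $u$ is at least $(1-p)\delta/16\ge\delta/32$. Some realization has total regret at least $\delta N/32$. ∎

To prove part (b), first take $\delta:=a^2\delta_N/2$. Concavity gives $\omega(\delta)\ge(a^2/2)\,\omega(\delta_N)$, and hence

$$
\tfrac14a^{2q}\omega(\delta)\delta^{-q-1}\ge2^{q-2}N\ge N .
$$

Lemma 5 gives $V_N\ge a^2N\delta_N/64$.

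Next take $\delta:=2^{6-m}$ and $n:=\lfloor\frac14a^{2q}\omega(\delta)\delta^{-q-1}\rfloor$. For $m$ above a threshold depending only on $a$ and $q$, we have $\delta\le a^2$ and $n\ge1$. Lemma 5 then gives $V_n>2^{-m}n$, and Lemma 2(ii) gives

$$
N_m>2^mn\ge c\,\omega(2^{-m})2^{(q+2)m}.
$$

Since $N_m\ge1$, decreasing $c$ covers the remaining $m$. ∎

**Remark.** The proof of Lemma 5 applies unchanged to the expected regret of randomized strategies. It also bounds each round separately. So on $\Gamma_a\subseteq\ell_2$, with $\omega\equiv1$, order $\epsilon^{-3}$ independent observations are needed even to output a single prediction with expected excess loss $\epsilon$.

## 5 Proof of Theorem 3

### The Hilbert ball

We adapt both players' strategies from the Lipschitz game of [1].

For the lower bound, Reality chooses a unit vector $e_n$ orthogonal to $\gamma_n,e_1,\dots,e_{n-1}$ and plays

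$$
f_n(\gamma):=\frac{\bigl(1+\sqrt N\langle e_n,\gamma\rangle\bigr)^+}{1+\sqrt N}.
$$

Predictor's total loss is $N/(1+\sqrt N)$, whereas the unit vector $-N^{-1/2}\sum_{n\le N}e_n$ loses nothing.

For the upper bound, put $b:=\sqrt N/(1+\sqrt N)$, $W_0:=1+\sqrt N$, and $Z_0:=0$. On round $n$ predict $\gamma_n:=-Z_{n-1}/W_{n-1}$. Take a subgradient $\theta_n$ of $f_n$ at $\gamma_n$, and set

$$
M_n:=\max\{1-f_n(\gamma_n),\,b^2\},\qquad z_n:=\theta_n/M_n,\qquad t_n:=\langle z_n,\gamma_n\rangle,
$$

$$
Z_n:=Z_{n-1}+z_n,\qquad W_n:=W_{n-1}-t_n .
$$

We show by induction that, for $0\le n\le N$,

$$
W_n\ge1\qquad\text{and}\qquad(W_n-1)^2-\|Z_n\|^2\ge N-n. \tag{9}
$$

This is clear for $n=0$. If it holds for $n-1$, then $\|\gamma_n\|\le1-1/W_{n-1}<1$, so $\theta_n$ exists. For every $u\in B$ we have $\langle z_n,u-\gamma_n\rangle\le(1-f_n(\gamma_n))/M_n\le1$, which means $\|z_n\|\le1+t_n$. Hence $t_n\le(1-1/W_{n-1})(1+t_n)$. This rearranges to $1+t_n\le W_{n-1}$, that is, $W_n\ge1$. Moreover,

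$$
\|Z_n\|^2\le\|Z_{n-1}\|^2-2W_{n-1}t_n+(1+t_n)^2,
$$

$$
(W_n-1)^2=(W_{n-1}-1)^2-2W_{n-1}t_n+(1+t_n)^2-1 .
$$

Subtracting completes the induction. It follows from (9) that, for $u\in B$ and $n\le N$,

$$
\sum_{j=1}^n\langle z_j,\gamma_j-u\rangle\le W_0-W_n+\|Z_n\|\le\sqrt N. \tag{10}
$$

Put $\mu_j:=b^2/M_j\in(0,1]$. Since $f_j\ge0$,

$$
f_j(u)\ge\mu_jf_j(u)\ge\mu_jf_j(\gamma_j)+b^2\langle z_j,u-\gamma_j\rangle .
$$

We also have $(1-\mu_j)f_j(\gamma_j)\le(1-b)^2$. Indeed, the left-hand side is $0$ if $M_j=b^2$. Otherwise it equals $1+b^2-M_j-b^2/M_j$, and $M_j+b^2/M_j\ge2b$. Together with (10), this bounds the regret at each time $n\le N$ by

$$
N(1-b)^2+b^2\sqrt N=\frac N{1+\sqrt N}.
$$

Running this strategy in consecutive blocks of $\lceil\delta^{-2}\rceil$ rounds gives regret at most $2/\delta+\delta N$ for all $N$. Lemma 2(i) then gives $N_m=O(8^m)$. For $m\ge2$, Lemma 2(ii) with $n=4^{m-2}$ gives $N_m>8^m/16$. This proves (a).

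### Uniformly convex balls

Let $\Gamma=B$ and $r=1$. By (4), $\|\theta_n\|\le1+\|\theta_n\|\,\|\gamma_n\|$, and so

$$
\|\theta_n\|\le\frac1{1-\|\gamma_n\|}\le\frac q{1-\|\gamma_n\|^q}.
$$

Thus (7) holds for $h(t):=-\beta\ln(1-t)$, where $\beta:=q/(2\kappa\delta^{q-1})$. On $(1-\delta)B$ we have $\psi\le\beta\ln(1/\delta)$. By Lemmas 3 and 4 the regret is at most

$$
\frac{q\ln(1/\delta)}{\kappa\,\delta^{q-1}}+5\delta N .
$$

Lemma 2(i) now gives (b).

### Finite dimension

Regard $\Gamma$ as a convex body in $\mathbb R^d$. Its interior carries a self-concordant barrier $F$ with parameter $d$ [9]. Translate $\Gamma$ and add a constant to $F$ so that $\min F=F(0)=0$. Write $\|w\|_z:=(w^\top\nabla^2F(z)w)^{1/2}$.

We use three standard properties of the smooth convex function $F$ ([11], Chapter 2; [10], Chapter 5). For interior points $z$ and $z'$:

- (F1) If $\|w\|_z\le1$, then $z+w\in\Gamma$.
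- (F2) $F(z')-F(z)-\langle\nabla F(z),z'-z\rangle\ge\tau-\ln(1+\tau)$, where $\tau:=\|z'-z\|_z$.
- (F3) $F(\alpha u)\le-d\ln(1-\alpha)$ for $u\in\Gamma$ and $0\le\alpha<1$.

By (F3), regularizing with $F$ itself, as in [2], costs a logarithmic factor. We use a separate rescaled barrier for each order of magnitude of $H_n$. Since large values of $H_n$ are rare, the corresponding barriers can be given small weights. Put

$$
\psi(v):=\frac{24}\delta\sum_{k=1}^{K}2^{-k}F\bigl((1-2^{-k})v\bigr),\qquad K:=\lceil\log_2(1/\delta)\rceil .
$$

By (F3),

$$
0\le\psi\le\frac{24d\ln2}\delta\sum_{k\ge1}k2^{-k}\le\frac{34d}\delta .
$$

We now check (5). Since $\gamma_n\in(1-\delta)\Gamma$, (4) gives $H_n-1\le(1-\delta)H_n$, so $H_n\le1/\delta$. Let $k$ be the least positive integer with $2^k\ge H_n$. Then $k\le K$ and $2^k\le2\max(1,H_n)$. The coefficient of the $k$th term of $\psi$ is therefore

$$
\beta:=\frac{24}{2^k\delta}\ge\frac{12}{\delta\max(1,H_n)}\ge12 . \tag{11}
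$$

Put $\alpha:=1-2^{-k}$, $z:=\alpha\gamma_n$, and $\tau:=\|\alpha(v-\gamma_n)\|_z$. If $\|w\|_z\le1$, then (F1) and (4) give

$$
\theta_n(w)\le H_n-\alpha(H_n-1)=\alpha+2^{-k}H_n\le\alpha+1 .
$$

Consequently $\theta_n(\gamma_n-v)\le(1+1/\alpha)\tau\le3\tau$.

Next, the optimality of $\gamma_n$ gives

$$
\Phi_{n-1}(v)-\Phi_{n-1}(\gamma_n)\ge\psi(v)-\psi(\gamma_n)-\langle\nabla\psi(\gamma_n),v-\gamma_n\rangle .
$$

Each term of $\psi$ contributes a non-negative amount to the right-hand side. By (F2), the $k$th term contributes at least $\beta(\tau-\ln(1+\tau))\ge\beta\min(\tau,\tau^2)/4$. By (11), the left-hand side of (5) is therefore at most

$$
3\tau-\frac\beta4\min(\tau,\tau^2)\le\frac9\beta\le\delta(1+H_n).
$$

Lemma 3 now bounds the regret by $68d/\delta+5\delta N$, and Lemma 2(i) gives $N_m=O(d\,8^m)$. The choice $\delta:=\sqrt{68d/(5N)}$ gives $V_N\le37\sqrt{dN}$. If this $\delta$ exceeds $1/2$, the same bound follows from $V_N\le N$.

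The lower bound for $[0,1]^d$ is the classical one. For $N\ge d$, Reality devotes $j:=\lfloor N/d\rfloor$ rounds to each coordinate $i$, playing $\gamma(i)$ or $1-\gamma(i)$ according to fair coin tosses. On the remaining rounds she plays $0$. By Khinchine's inequality, a sum of $j$ fair signs has expected absolute value at least $\sqrt{j/2}$ ([4], Appendix A). Hence

$$
V_N\ge\frac d2\sqrt{\frac j2}\ge\frac{\sqrt{dN}}4 .
$$

For $m\ge3$, Lemma 2(ii) with $n=d\,4^{m-3}$ gives $N_m>d\,8^m/64$. This proves (c). ∎

## 6 Conclusion

Theorem 2 is sharp for the worst convex body, and Theorem 3 shows that particular bodies can be much easier. It remains to find a geometric quantity that gives the order of $V_N(\Gamma,1)$ for each individual body. The examples $\Gamma_a$ show that such a quantity must be sensitive to arbitrarily small changes of the boundary. We also do not know whether the factor $m$ in Theorem 3(b) is needed for some uniformly convex norm.
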